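# A Fourth-Root Law for Hidden Bias with a Continuous Instrument, and the Limits of Strengthened-IV Designs

Claude

*Autonomous unpublished manuscript*

## Abstract

Matched studies with a continuous instrumental variable (IV) often compare designs through Rosenbaum's sensitivity parameter $\Gamma$. Heng, Zhang, Han, Lorch and Small showed that no confounded population in a broad class reproduces the $\Gamma$ model exactly. We determine how close a population can come. Suppose that subjects are sampled independently and matched exactly, that outcomes are continuous, and that the odds between the two dose assignments in any possible pair are at most $\Gamma$. If pairs are formed without using the doses, the largest null odds that the encouraged subject has the higher adjusted outcome lie between $(3\sqrt\Gamma+1)/(\sqrt\Gamma+3)$ and $(1+\sqrt\Gamma)/2$. As $\Gamma\to\infty$, they are asymptotic to $C\,\Gamma^{1/4}$ for an explicit constant $C\approx1.0698$. If the IV is strengthened by pairing across a dose threshold, these odds rise to $\sqrt\Gamma$. For Wilcoxon's statistic within one covariate stratum, the corresponding orders are $\Gamma^{1/3}$ and $\Gamma$. Comparing designs at a common nominal $\Gamma$ therefore favors strengthening. We remove this effect for the sign test, in a single stratum with an additive treatment effect, independent errors and a monotone first stage. For small effects, strengthening across a threshold then improves design sensitivity only if it roughly doubles the compliance rate. With a linear first stage and normal errors, pairing across the median lowers design sensitivity at every effect size.

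## 1 Introduction

### 1.1 Strengthened IVs and the exclusion principle

A near/far match pairs subjects who have similar covariates but different doses of a continuous IV, such as the excess travel time to a specialized hospital. Baiocchi et al. (2010) proposed strengthening the IV by forcing the paired doses apart, discarding subjects if necessary. Part of the case for doing so is that stronger IVs withstand larger values of Rosenbaum's $\Gamma$ (Small and Rosenbaum, 2008; Ertefaie et al., 2018).

Heng et al. (2019) questioned this argument. They required a model for biased assignment within pairs to come from a population that exists before matching. Their exclusion principle (Theorem 2 there) says that, in a broad class of confounded populations, the within-pair assignment probability must depend on the two doses. In the $\Gamma$ model it does not. They concluded that comparisons of designs under that model may be invalid, and they turned to a model-assisted sensitivity analysis with different parameters.

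The exclusion principle rules out an equality. Many confounded populations with continuous doses still satisfy Rosenbaum's *inequality* in every possible pair, and for them the usual bounds are valid. Two questions remain. How much of the bias allowed by $\Gamma$ can such a population actually produce? Does the answer depend on the design strongly enough to change whether one should strengthen?

### 1.2 Earlier work

Heng et al. (2024, Theorem 3.1) refined the exclusion principle by showing that bounds with a common $\Gamma$ cannot be both valid and sharp for all pairs of doses. That theorem does not quantify the slack. Dose-specific bounds are available when the analyst specifies how confounding scales with dose (Rosenbaum, 1989; Zhang et al., 2024; Heng et al., 2024). We make no such specification. For binary treatments, Hasegawa and Small (2017) reinterpret $\Gamma$ as an average bias, and Lin et al. (2026) add a parameter that limits the alignment between confounder and outcome.

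Our population model is that of Dalal and Tchetgen Tchetgen (2025) with a constant sensitivity function. Their expectile bound, which extends that of Yadlowsky et al. (2022), can be applied to a rank. This quickly replaces $\Gamma$ by $\sqrt\Gamma$ for the sign test, and we claim no novelty for that step. No argument that treats one pair of doses at a time can do better. Our results come from the requirement that a single population serve all pairs of doses at once.

One ingredient, Lemma 3 below, is a form of the sharp crossing inequality for two-layer graph drawings due to Lepsveridze and Solé-Pi (2026).

### 1.3 Rosenbaum's bound is not equally tight for all designs

We have three aims. First, we show that the attainable bias of the sign test in an unstrengthened design follows a fourth-root law, with sharp constants both as $\Gamma\downarrow1$ and as $\Gamma\to\infty$. This yields a less conservative sensitivity analysis that is valid in finite samples. Second, we show that strengthening changes the exponent, for both of the tests studied by Heng et al. (2019). Third, we put designs on a common scale and bound the gain from strengthening for the sign test. All proofs are in the Supplementary Material.

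## 2 Review: a population model for pair-matched studies

### 2.1 The population

Subjects are i.i.d. Each has covariates $\mathbf X$, a continuous IV $\widetilde Z$, a binary treatment $D$, an outcome $R$, and an unmeasured confounder $U$ of any dimension. We test $H_0:\beta=\beta_0$ in the proportional treatment effect model. Under $H_0$, the adjusted outcome $\epsilon=R-\beta_0D$ is unaffected by the dose.

**Assumption 1** (Null population with bias at most $\Gamma$). Given $\mathbf X$, the law of $\epsilon$ is continuous. Given $(\mathbf X,U)=(\mathbf x,u)$, the IV is independent of $\epsilon$ and has a density $\xi(\cdot,\mathbf x,u)$. For all arguments,
$$\xi(\widetilde z,\mathbf x,u)\,\xi(\widetilde z',\mathbf x,u')\le\Gamma\,\xi(\widetilde z,\mathbf x,u')\,\xi(\widetilde z',\mathbf x,u).\tag{1}$$

The ratio of the two products in (1) is the odds between the two ways of assigning doses $\widetilde z,\widetilde z'$ to subjects with confounders $u,u'$. So (1) is Rosenbaum's inequality for every pair that might be formed. It holds, for example, in the model of Rosenbaum (1989) with bounded doses and confounder.

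Fix a value of $\mathbf X$. Let $z$ be one minus the conditional distribution function of $\widetilde Z$, evaluated at $\widetilde Z$. Then $z$ is uniform on $[0,1]$, and larger $z$ means more encouragement. Let $r\in[0,1]$ be the conditional rank of $\epsilon$.

Write $\mathcal K_\Gamma$ for the class of positive densities $f$ on $[0,1]^2$ that have $\int f(z,r)\,dr=1$ for every $z$ and satisfy
$$f(z,r)f(z',r')\le\Gamma f(z,r')f(z',r)\qquad\text{for all }z,z',r,r'.\tag{2}$$

**Lemma 1.** *Under Assumption 1, the conditional law of $(z,r)$ given $\mathbf X$ has a density in $\mathcal K_\Gamma$. Conversely, let $(z,r)$ have any density in $\mathcal K_\Gamma$, and let $\epsilon$ be any strictly increasing function of $r$. Then $(z,\epsilon)$ arises from a population satisfying Assumption 1, with any prescribed dose density and any first stage $p(z)=P(D=1\mid z)$.*

### 2.2 Designs

We assume exact matching on $\mathbf X$ by an algorithm that uses only covariates and doses. The adjusted outcomes are then independent given the covariates and doses. Within a stratum, we describe a design by the law $\pi$ of the dose ranks $z_C<z_T$ of the control and the encouraged subject in a pair.

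- The *unstrengthened design* $\pi_0$ ignores the doses, so $(z_C,z_T)$ are the order statistics of two independent uniforms. This corresponds to design $\mathcal M_0$ of Heng et al. (2019), which has no dose caliper.
- A design is *separated* if $z_C<c<z_T$ almost surely for some threshold $c$. Examples are pairing across the median and pairing the bottom quarter with the top quarter.

Let $Y$ be the encouraged-minus-control difference in $\epsilon$. The sign test counts the pairs with $Y>0$. Its attainable bias is
$$\Omega_\pi(\Gamma)=\sup_{f\in\mathcal K_\Gamma}\frac{P(Y>0)}{P(Y<0)} .$$
The conventional sensitivity analysis (Rosenbaum, 2002) uses the bound $\Omega_\pi(\Gamma)\le\Gamma$. We write $\Omega_0$ for $\Omega_{\pi_0}$, and throughout we put
$$s=\sqrt\Gamma,\qquad t=\frac{s-1}{s+1}=\tanh\left(\tfrac14\log\Gamma\right).$$

## 3 How much of $\Gamma$ can a population produce?

### 3.1 The unstrengthened design

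**Theorem 1** (A quantitative exclusion principle). *For every $\Gamma\ge1$,*
$$\frac{3\sqrt\Gamma+1}{\sqrt\Gamma+3}\;\le\;\Omega_0(\Gamma)\;\le\;\frac{1+\sqrt\Gamma}{2}.$$
*In particular, $\log\Omega_0(\Gamma)=\frac14\log\Gamma+O(\log^2\Gamma)$ as $\Gamma\downarrow1$.*

The idea behind the upper bound is that a middle dose is the encouraged dose in some pairs and the control dose in others. Confounding that raises its outcomes helps in the first role and hurts in the second. We decompose $\pi_0$ exactly into chains of a low, a middle and a high dose, and bound the total bias along a chain.

**Theorem 2** (The fourth-root law). *Let $\kappa\approx0.6232$ be the unique root in $(0,1)$ of*
$$\kappa^2+\kappa(1-\kappa^2)\operatorname{artanh}\kappa=\tfrac23 .\tag{3}$$
*Then*
$$\lim_{\Gamma\to\infty}\frac{\Omega_0(\Gamma)}{\Gamma^{1/4}}=\frac{2}{3\kappa}\approx1.0698 .$$

To see where the exponent comes from, suppose that outcome ranks track dose ranks to within $\delta$. Pairs with doses closer than $\delta$ are often reversed, which contributes order $\delta$ to $P(Y<0)$. Condition (2) also forces a fraction of order $1/(\delta\sqrt\Gamma)$ of subjects to have outcomes unrelated to their doses. The two contributions balance at $\delta=\Gamma^{-1/4}$. The proof shows that a band of suitably varying width is asymptotically optimal among all populations.

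**Corollary 1** (A finite-sample sensitivity analysis). *Suppose that Assumption 1 holds and that $I$ exactly matched pairs are formed from the covariates alone. Given the covariates, the sign statistic is stochastically no larger than a binomial variable with $I$ trials and success odds $\Omega_0(\Gamma)$. Hence Rosenbaum's upper bound on the sign test's $p$-value remains valid when computed at $(1+\sqrt\Gamma)/2$ in place of $\Gamma$. No value below $\Omega_0(\Gamma)$ is valid for all $I$.*

For example, a result that survives the conventional analysis at $1.5$ survives all confounding up to $\Gamma=4$. Table 1 shows that the two bounds of Theorem 1 are close for moderate $\Gamma$.

**Table 1.** Attainable bias of the sign test.

| $\Gamma$ | $\Omega_0$, lower bound | $\Gamma^{1/4}$ | $\Omega_0$, upper bound | Separated design |
|---|---|---|---|---|
| 1.5 | 1.106 | 1.107 | 1.112 | 1.225 |
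| 2 | 1.188 | 1.189 | 1.207 | 1.414 |
| 4 | 1.400 | 1.414 | 1.500 | 2.000 |
| 9 | 1.667 | 1.732 | 2.000 | 3.000 |

**Remark 1.** Under $\pi_0$, the difference $P(Y>0)-P(Y<0)$ is Kendall's tau of $f$. So among positive bivariate densities whose cross-product ratios are at most $\Gamma$, Kendall's tau is at most $(\sqrt\Gamma-1)/(\sqrt\Gamma+3)$. Its supremum is $1-\{3\kappa+o(1)\}\Gamma^{-1/4}$ as $\Gamma\to\infty$.

### 3.2 Strengthened designs

Strengthening removes the doses that play both roles, and it removes pairs with nearly equal doses. The next result records what each change costs. Let $V(\pi)$ be the total variation distance between the laws of $z_C$ and $z_T$. It equals $1/2$ for $\pi_0$ and $1$ for a separated design.

**Proposition 1.**

*(a) Every design has $\Omega_\pi(\Gamma)\le\sqrt\Gamma$, with equality for separated designs.*

*(b) If $z_T-z_C>1/m$ almost surely for an integer $m\ge2$, then $\Omega_\pi(\Gamma)\ge\sqrt\Gamma/(2m)-1$.*

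*(c) Every design has $\log\Omega_\pi(\Gamma)=\frac12V(\pi)\log\Gamma+O(\log^2\Gamma)$ as $\Gamma\downarrow1$.*

Thus any fixed caliper on dose ranks changes the large-$\Gamma$ exponent from $1/4$ to $1/2$.

### 3.3 The Wilcoxon signed rank test

Consider a single covariate stratum, and let $Y_1,Y_2$ come from independent pairs. The normalized signed rank statistic estimates $P(Y_1+Y_2>0)$. Let $W_\pi(\Gamma)$ be the infimum of $P(Y_1+Y_2<0)$ over populations satisfying Assumption 1. The conventional analysis uses $W_\pi(\Gamma)\ge1/(1+\Gamma)$.

**Theorem 3** (A cube-root law). *There are absolute constants $c_1,c_2>0$ such that, for all $\Gamma\ge1$,*
$$c_1\Gamma^{-1/3}\le W_{\pi_0}(\Gamma)\le c_2\Gamma^{-1/3}.$$
*For every separated design, $1/(1+\Gamma)\le W_\pi(\Gamma)\le6/\Gamma$.*

For this statistic, Rosenbaum's bound on the odds has the right order in a separated design. In the unstrengthened design, it is of the order of the cube of what any population can produce.

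## 4 Comparing IV designs on a common scale

Consider the following favorable situation in a single stratum, with independent pairs drawn from a design $\pi$. The outcome is $R=\beta D+e$, where $\beta>\beta_0$ and $e$ is continuous and independent of $(z,D)$. The first stage $p(z)$ is nondecreasing. The compliance rate $\iota_\pi=E_\pi\{p(z_T)-p(z_C)\}$ is assumed positive.

Let $e'$ be an independent copy of $e$. As shown in Supplementary Material A.6,
$$\tau_\pi:=P(Y>0)-P(Y<0)=\iota_\pi A_*,\qquad A_*=2P(e'+\beta-\beta_0>e)-1 .\tag{4}$$
The conventional design sensitivity of the sign test is $\omega_\pi=(1+\tau_\pi)/(1-\tau_\pi)$. It always increases with compliance.

Now calibrate the sign test to the attainable bias $\Omega_\pi(\Gamma)$. Its power tends to one if $\Omega_\pi(\Gamma)<\omega_\pi$, and to zero if $\Omega_\pi(\Gamma)>\omega_\pi$. We therefore define the *calibrated design sensitivity* and its transform by
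$$\widetilde\Gamma_\pi=\sup\{\Gamma:\Omega_\pi(\Gamma)<\omega_\pi\},\qquad \widetilde t_\pi=\tanh\left(\tfrac14\log\widetilde\Gamma_\pi\right).$$
For small effects, a ratio of values of $\widetilde t$ is approximately the ratio of the values of $\log\widetilde\Gamma$.

**Theorem 4** (The limit of strengthening). *In the favorable situation above, let subscript $0$ refer to the unstrengthened design and subscript $1$ to a separated design.*

*(a) The calibrated design sensitivities satisfy*
$$\frac{\iota_1}{2\iota_0}\le\frac{\widetilde t_1}{\widetilde t_0}\le(1+\tau_0)\frac{\iota_1}{2\iota_0}.$$
*So strengthening helps if $\iota_1>2\iota_0$, and it harms if $\iota_1<2\iota_0/(1+\tau_0)$.*

*(b) Suppose that the separated design retains a fraction $\rho\in(0,1]$ of subjects, in the sense that the densities of $z_C$ and $z_T$ sum to at most $2/\rho$. Then*
$$\frac{\widetilde t_1}{\widetilde t_0}\le\frac{1+\tau_0}{\rho(2-\rho)} .$$
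*For each $\rho$, some such design and first stage give a ratio of at least $1/\{\rho(2-\rho)\}$.*

In the limit of small effects, discarding half of the sample can therefore multiply $\log\widetilde\Gamma$ by at most $4/3$. Separating the doses without discarding anyone gains nothing in that limit.

**Example 1** (Strengthening that reverses the usual conclusion). Let the first stage be linear with slope $b\in(0,1]$, and let $e$ be normal. Then $\iota_0=b/3$ and $\tau_0<1/3$. Pairing across the median keeps every subject and gives $\iota_1=b/2$.

This raises the conventional design sensitivity. It also multiplies the effective sample size of Heng et al. (2019) by $9/4$. Yet Theorem 4(a) gives
$$\widetilde t_1/\widetilde t_0\le\tfrac34(1+\tau_0)<1 .$$
The calibrated design sensitivity falls for every slope and every effect size. Table 2 gives an instance.

**Table 2.** Design sensitivities of the sign test for $p(z)=0.2+0.63z$, standard normal errors and $\beta-\beta_0=1$, computed from (4), Theorem 1 and Proposition 1(a).

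| Design | Retained | Compliance | Conventional | Calibrated |
|---|---|---|---|---|
| Unstrengthened | all | 0.210 | 1.25 | between 2.22 and 2.44 |
| Across the median | all | 0.315 | 1.39 | 1.94 |
| Outer quarters | half | 0.473 | 1.65 | 2.73 |

## 5 Discussion: implications and limitations

The exclusion principle has a precise quantitative form. Under Assumption 1, an unstrengthened design lets the sign test's odds be biased by only about the fourth root of $\Gamma$. Strengthening across a threshold roughly squares that bias. The doubt raised by Heng et al. (2019) is thus confirmed under Rosenbaum's own inequality, with no parametric model for the confounder.

In practice, sign-test sensitivity values should be converted before designs are compared. A conventional value $\Gamma'$ from an unstrengthened design guarantees insensitivity up to $(2\Gamma'-1)^2$. The same value from a separated design corresponds to $\Gamma'^2$.

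In the neonatal study of Heng et al. (2019), strengthening raised compliance from $0.21$ to $0.42$. This is the small-effect break-even point of Theorem 4. The comparison is only indicative, because that study has many covariate strata and its strengthened design need not be separated.

Our results have several limits. The guarantee in Corollary 1 averages over the sampling of subjects and doses, and it requires exact matching. We have not found $\Omega_0(\Gamma)$ exactly at finite $\Gamma>1$, and Theorem 3 gives orders without sharp constants. Theorem 4 concerns the sign test, and other tests may rank designs differently.

## Supplementary Material: Proofs

### A.1 Proof of Lemma 1, and notation

Suppress $\mathbf x$. The conditional density of $\widetilde Z$ given $\epsilon=e$ is $g(\widetilde z,e)=\int\xi(\widetilde z,u)\,P(du\mid e)$. Integrating (1) over $u$ and $u'$ shows that $g$ satisfies the same inequality. Integrating (1) over $\widetilde z'$ shows that $g(\widetilde z,e)/g(\widetilde z)\in[1/\Gamma,\Gamma]$ wherever the marginal density $g(\widetilde z)$ is positive.

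This ratio, evaluated at the quantile functions, is the density of $(z,r)$, and it satisfies (2). On the null set of $z$ where it is undefined, copy any other row.

For the converse, take $U=r$ and obtain $\widetilde Z$ from $z$ by a quantile transformation. Let $D$ indicate that an independent uniform variable is at most $p(z)$, and put $R=\beta_0D+\epsilon$. Then (1) follows from (2), because factors that depend on one coordinate alone cancel. $\square$

By the same cancellation, any positive density satisfying (2) can be given uniform margins by increasing transformations of the coordinates. This preserves (2) and all orderings.

Let $P_z$ be the law with density $f(z,\cdot)$. Call two laws with positive densities *$\Gamma$-close* if the supremum of their density ratio is at most $\Gamma$ times its infimum. Since (2) can be integrated over $z$ and $z'$, any two mixtures of the $P_z$ are $\Gamma$-close.

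Define the antisymmetric bilinear form
$$A(P,Q)=\iint\operatorname{sign}(r'-r)\,P(dr)\,Q(dr').$$
Then $\tau:=P(Y>0)-P(Y<0)=E_\pi A(P_{z_C},P_{z_T})$, and the odds of $Y>0$ are $(1+\tau)/(1-\tau)$.

*The two-block population.* Let $P^+$ have density $2s/(1+s)$ on $(1/2,1]$ and $2/(1+s)$ on $[0,1/2]$. Let $P^-$ have these two values exchanged. These laws are $\Gamma$-close, and $A(P^-,P^+)=t$. Given a set $E$, take $P_z=P^+$ for $z\in E$ and $P_z=P^-$ otherwise. Then
$$\tau=t\,\{P(z_T\in E)-P(z_C\in E)\}.\tag{5}$$

### A.2 Proofs of Theorem 1 and Corollary 1

**Lemma 2.** *If $P_1,P_2,P_3$ are pairwise $\Gamma$-close, then*
$$A(P_1,P_2)+A(P_2,P_3)\le\frac{2(s-1)}{s+3}.$$

*Proof.* Transform $r$ so that $P_2$ is uniform. Let $x$ and $y$ be the means of $P_1$ and $P_3$. The left side equals $2\sigma$, where $\sigma=y-x$. We may assume $\sigma>0$.

Let $g_1,g_3$ be the densities of $P_1,P_3$, each rescaled to have infimum $1$. Both take values in $[1,\Gamma]$. Put $\Gamma_1=\sup g_1/g_3$ and $\Gamma_3=\Gamma/\Gamma_1$. Then $\Gamma_1\ge1$ and $\Gamma_3\ge\sup g_3/g_1\ge1$. With $h_i=\min(g_i,\Gamma_i)\in[1,\Gamma_i]$, we have
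$$h_1\le g_1\le\Gamma_1h_3,\qquad h_3\le g_3\le\Gamma_3h_1 .$$
The identities $\int(r-x)g_1=0$ and $\int(r-y)g_3=0$ therefore give
$$\Gamma_1\int_0^x(x-r)h_3\ge\int_x^1(r-x)h_1,\qquad \Gamma_3\int_y^1(r-y)h_1\ge\int_0^y(y-r)h_3 .$$
Multiplying these shows that $uv\le\Gamma$, where
$$u=\frac{\int_0^y(y-r)h_3}{\int_0^x(x-r)h_3}>1,\qquad v=\frac{\int_x^1(r-x)h_1}{\int_y^1(r-y)h_1}>1 .$$

By the definition of $u$, the function $(y-r)_+-u(x-r)_+$ integrates to zero against $h_3$. It is negative to the left of $r_0=x-\sigma/(u-1)$ and nonnegative to the right, so $r_0>0$. Its negative part has area $(u-1)r_0^2/2$. Its positive part is a triangle of area $\sigma^2u/\{2(u-1)\}$. Since $1\le h_3\le\Gamma_3$,
$$\Gamma_3(u-1)r_0^2\ge\frac{\sigma^2u}{u-1}.$$
This and the reflected argument for $h_1$ give
$$\frac x\sigma\ge\frac{1+\sqrt{u/\Gamma_3}}{u-1},\qquad\frac{1-y}\sigma\ge\frac{1+\sqrt{v/\Gamma_1}}{v-1}.$$

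The first right side decreases in $u$, so we may increase $u$ until $uv=\Gamma$. Then $(u-1)(v-1)\le(s-1)^2$. Add the two inequalities. Apply the arithmetic–geometric mean inequality to the two terms with numerator $1$, and again to the two terms with square roots. Since $uv=\Gamma_1\Gamma_3$, we obtain
$$\frac{1-\sigma}{\sigma}\ge\frac{4}{\sqrt{(u-1)(v-1)}}\ge\frac4{s-1}.$$
Hence $\sigma\le(s-1)/(s+3)$. $\square$

*Proof of Theorem 1.* Under $\pi_0$,
$$\tau=2\iint_{z<z'}A(P_z,P_{z'})\,dz\,dz'.$$
For $w\in(0,1)$, put $\ell(w)=\min(w,1-w)$. Let $L_w$ be the average of $P_z$ over $(0,\ell(w))$, and let $H_w$ be the average over $(1-\ell(w),1)$.

Split the integral along the line $z+z'=1$. Where $z+z'<1$, set $w=z'$, so that $z$ ranges over $(0,\ell(w))$. Where $z+z'>1$, set $w=z$, so that $z'$ ranges over $(1-\ell(w),1)$. This gives
$$\tau=2\int_0^1\ell(w)\,\{A(L_w,P_w)+A(P_w,H_w)\}\,dw .$$
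Since $\int\ell=1/4$, Lemma 2 yields $\tau\le(s-1)/(s+3)$. The odds are therefore at most $(1+s)/2$.

For the lower bound, (5) with $E=[1/2,1]$ gives $\tau=t/2$. The corresponding odds are $(3s+1)/(s+3)$. $\square$

*Proof of Corollary 1.* Given the covariates, the pairing is fixed and the pairs are independent. Each pair consists of two independent draws from its stratum. By Lemma 1, each has odds of $Y>0$ at most $\Omega_0(\Gamma)$, which gives the binomial bound.

If $\Gamma'<\Omega_0(\Gamma)$, some null population has odds above $\Gamma'$. In that population, the test computed at $\Gamma'$ rejects with probability tending to one as $I\to\infty$. $\square$

### A.3 Proof of Theorem 2

Call two points *discordant* if $(z-z')(r-r')<0$. For a nonnegative integrable function $f$, let $d(f)$ be the $f\otimes f$ measure of the ordered discordant pairs. Under $\pi_0$, $P(Y<0)=d(f)$. It suffices to prove that
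$$\inf_{f\in\mathcal K_\Gamma}d(f)=\{\tfrac32\kappa+o(1)\}\,\Gamma^{-1/4}.\tag{6}$$

For a positive function $f$ on a rectangle, define its *envelope mass* by
$$N=\inf\left\{\int\alpha_1\cdot\int\alpha_2\;:\;f(z,r)\le\alpha_1(z)\alpha_2(r)\text{ on the rectangle}\right\}.$$
Lemma 3 shows that a small envelope mass forces discordance within a rectangle. Lemma 4 shows that large envelope masses force probability away from the diagonal. Lemma 5 solves the resulting trade-off.

Lemma 3 is a weighted continuous form of the two-layer crossing inequality of Lepsveridze and Solé-Pi (2026). We include a proof for completeness.

**Lemma 3.** *If $f$ has total mass $\mu$ and envelope mass $N$ on a rectangle, then $d(f)\ge\mu^3/(3N)$.*

*Proof.* Take an envelope $\alpha_1\alpha_2$, scaled so that $\int\alpha_1=\int\alpha_2=L$. Use the primitives of $\alpha_1$ and $\alpha_2$ as new coordinates. This preserves $d$ and $\mu$, and it gives a function $f\le1$ on $[0,L]^2$. We show that $d(f)\ge\mu^3/(3L^2)$.

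Put $y=(z+r)/2$ and $x=z-r$. The Jacobian is $1$, and two points are discordant exactly when $|x-x'|>2|y-y'|$. Let $w(y)=\int f\,dx$. Then $\int_0^Lw=\mu$ and $w(y)\le4\min(y,L-y)$. Let $J_y$ be the interval with center $2y$ and length $w(y)$. It lies in $[0,2L]$.

Fix two slices $y,y'$ with masses $w\ge w'$, and put $h=2|y-y'|$. Among pairs of $[0,1]$-valued functions on the line with these masses, the product measure of $\{|x-x'|\le h\}$ is largest for indicators of centered intervals. This follows from Riesz's rearrangement inequality and the bathtub principle (Lieb and Loss, 2001, Theorems 3.7 and 1.14).

For centered intervals, the measure of $\{|x-x'|>h\}$ equals
$$\{(w+w')/2-h\}_+^2\quad\text{if }h\ge(w-w')/2,\qquad\text{and}\qquad w'(w-2h)\ge w'^2\quad\text{otherwise}.$$
In both cases it is at least $|J_y\cap J_{y'}|^2$. Hence
$$d(f)\ge\iint|J_y\cap J_{y'}|^2\,dy\,dy'=\|n\|^2,\qquad n(b,b')=|\{y:b,b'\in J_y\}|,$$
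where the norm is that of $L^2([0,2L]^2)$.

Let $w_0=\mu/L$ and $g(b,b')=(w_0-|b-b'|)_+/2$. Then $\|g\|^2\le Lw_0^3/3$, and
$$\langle n,g\rangle=\int_0^L\Phi(w(y))\,dy,\qquad\Phi(w)=\int_0^w(w-b)(w_0-b)_+\,db .$$
The function $\Phi$ is convex, so Jensen's inequality gives $\langle n,g\rangle\ge L\Phi(w_0)=Lw_0^3/3$. By the Cauchy–Schwarz inequality, $\|n\|^2\ge Lw_0^3/3=\mu^3/(3L^2)$. $\square$

Now let $f\in\mathcal K_\Gamma$ have both margins uniform. Divide $[0,1]$ into $m$ equal intervals $I_1,\dots,I_m$. Let $p_{ij}$ be the mass of the cell $I_i\times I_j$, and let $N_i$ be the envelope mass of $f$ on $I_i\times I_i$. Integrating (2) over $z'$ and $r'$ gives $f\le\Gamma$, so $0<p_{ii}\le N_i<\infty$.

**Lemma 4.** *For all $i\ne j$,*
$$N_iN_j\le\Gamma\,p_{ij}\,p_{ji}.\tag{7}$$
*For all $i$,*
$$p_{ii}\ge1/m-(2m+1)\sqrt{d(f)}.\tag{8}$$

*Proof.* Fix $(z',r')\in I_j\times I_j$. By (2), the function $\Gamma f(z,r')f(z',r)/f(z',r')$ is a product envelope for $f$ on $I_i\times I_i$. Its integral is at least $N_i$, so
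$$f(z',r')\le\frac\Gamma{N_i}\left(\int_{I_i}f(z',r)\,dr\right)\left(\int_{I_i}f(z,r')\,dz\right).$$
As $(z',r')$ varies, the right side is a product envelope for $f$ on $I_j\times I_j$. Its integral is $\Gamma p_{ji}p_{ij}/N_i$, which proves (7).

Let $F$ be the joint distribution function of $f$. The mass discordant with $(z,r)$ is $z+r-2F(z,r)\ge|z-r|$. Hence $E|z-r|\le d(f)$. If $z$ and $r$ lie in different intervals, then either $z$ is within $\sqrt{d(f)}$ of a division point or $|z-r|\ge\sqrt{d(f)}$. These events have probabilities at most $2m\sqrt{d(f)}$ and $\sqrt{d(f)}$, which proves (8). $\square$

For measurable $a$ on $[0,1]$, bounded above and bounded away from zero, define
$$G(a)=\int a^{-2},\qquad B(a)=\iint|z-z'|\,a(z)a(z')\,dz\,dz',\qquad M=\inf_aG(a)B(a).$$
The product $GB$ does not change when $a$ is multiplied by a constant.

**Lemma 5.** *Equation (3) has a unique root $\kappa$ in $(0,1)$, and $M=27\kappa^2/32$. The infimum is attained by a smooth positive $a$.*

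*Proof.* Normalize $\int a=1$. Use $v=\int_0^za$ as the variable, and put $q=dz/dv=1/a$ and $w=4v(1-v)$. Then
$$\int q\,dv=1,\qquad G=\int q^3\,dv,\qquad B=2\int v(1-v)\,dz=\frac T2,\quad\text{where }T=\int wq\,dv .$$

For $c>0$, define
$$j(c)=\int_0^1(c-w)_+^{1/2}\,dv=\int_0^1(c-1+x^2)_+^{1/2}\,dx,$$
and define $J(c)$ in the same way with exponent $3/2$. The function $j$ increases continuously from $0$ to $\infty$, and it is smooth except at $c=1$. We have $J'=3j/2$. Integration by parts in $x$ gives
$$4J=c^{3/2}+3(c-1)j.\tag{9}$$

Let $\lambda=\sqrt{3T/G}$, and choose $c$ with $j(c)=\lambda$. For every $q\ge0$,
$$\lambda^2q^3+3wq\ge3cq-2(c-w)_+^{3/2}/\lambda .$$
Integrating gives $6T\ge3c-2J/\lambda$. Thus
$$GB=\frac32\left(\frac T\lambda\right)^2,\qquad\frac T\lambda\ge\Psi(c):=\frac{3cj-2J}{6j^2}.$$
By (9),
$$\Psi'=\frac{j'\,(4J-3cj)}{6j^3}=\frac{j'\,(c^{3/2}-3j)}{6j^3}.$$

We now find the sign of $c^{3/2}-3j$. For $c\le1$, the inequality $1-x^2<2(1-x)$ on $[0,1)$ gives $3j>c^{3/2}$. For $c>1$, put $k=c^{-1/2}$. Direct integration gives
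$$\frac{2j}{c^{3/2}}=k^2+k(1-k^2)\operatorname{artanh}k=2k^2-\sum_{n\ge2}\frac{2k^{2n}}{(2n-1)(2n-3)} .$$
This expression is concave in $k^2$, with limits $0$ at $k=0$ and $1$ at $k=1$. It therefore crosses $2/3$ exactly once, at $k=\kappa$.

It follows that $\Psi$ has its global minimum at $c_*=\kappa^{-2}$. There $3j=c_*^{3/2}$ and $4J=3c_*j$, so $\Psi(c_*)=3\kappa/4$. Hence $GB\ge27\kappa^2/32$.

Finally, take $q=(c_*-w)^{1/2}/j(c_*)$, which is smooth and positive because $c_*>1$. For this choice, $G=J/j^3$ and $T=J/(3j)$. So $\lambda=j(c_*)$, and equality holds throughout. $\square$

*The upper bound in (6).* Take the minimizer $a$ from Lemma 5, scaled so that $G(a)/3=2B(a)$. Put $\delta=\Gamma^{-1/4}$ and $\varphi(z)=\int_0^za^2$. Define the band
$$S=\{(z,r):|\varphi(z)-\varphi(r)|\le\delta/2\},$$
and set
$$f_S=\delta^{-1}a(z)a(r)\mathbf 1_S,\qquad f=(1-\delta^2)f_S+\delta\,a(z)a(r).$$
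The ratio $f/\{a(z)a(r)\}$ takes only the values $\delta^{-1}$ and $\delta$. So $f$ satisfies (2), since $\delta^{-4}=\Gamma$.

As $\delta\to0$, the measure $f_S$ converges weakly to the uniform probability on the diagonal. Hence the total mass of $f$ tends to $1$. The two cross terms in $d(f)$ contribute $2\delta B(a)+o(\delta)$. The second summand of $f$, paired with itself, contributes $O(\delta^2)$.

To evaluate $d(f_S)$, use the coordinates $y=\varphi(z)$ and $n=\varphi(r)-\varphi(z)\in[-\delta/2,\delta/2]$. In these coordinates, $f_S$ has density $\delta^{-1}a(z)^{-2}\{1+o(1)\}$ uniformly. Two points are discordant exactly when $y'-y$ lies between $0$ and $n-n'$. For independent uniform $n$ and $n'$, the mean of $|n-n'|$ is $\delta/3$. The ends of the band contribute $O(\delta^2)$. Therefore
$$d(f_S)=\frac\delta3\int a^{-4}\,d\varphi+o(\delta)=\frac\delta3G(a)+o(\delta).$$

Normalize $f$ and make its margins uniform. The result is a member of $\mathcal K_\Gamma$ with
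$$d=\{G(a)/3+2B(a)+o(1)\}\,\delta=\{\sqrt{8M/3}+o(1)\}\,\delta=\{\tfrac32\kappa+o(1)\}\,\Gamma^{-1/4}.$$

*The lower bound in (6).* By the upper bound, we need only consider sequences of densities with uniform margins and $d(f)\to0$. Fix $m$, and let $\mu=\min_ip_{ii}$. By (8), $m\mu\to1$.

A point in cell $(i,j)$ is discordant with every point in cell $(l,l)$ when $l$ lies strictly between $i$ and $j$. Count these pairs, together with the discordant pairs inside each diagonal cell. By Lemma 3,
$$d(f)\ge\frac{\mu^3}3\sum_i\frac1{N_i}+2\mu\sum_{i,j}(|i-j|-1)_+\,p_{ij}.$$
By (7), $(p_{ij}+p_{ji})/2\ge\sqrt{N_iN_j}/s$.

Define $a=m\sqrt{N_i}$ on $I_i$, and $K_m=(|i-j|-1)_+/m$ on $I_i\times I_j$. Put $B_m(a)=\iint K_m(z,z')a(z)a(z')\,dz\,dz'$. Then
$$d(f)\ge\frac{(m\mu)^3}3G(a)+\frac{2m\mu}{s}B_m(a)\ge(m\mu)^2\sqrt{\tfrac83G(a)B_m(a)}\;\Gamma^{-1/4}.\tag{10}$$

It remains to compare $GB_m$ with $M$. Scale $a$ so that $G(a)=1$, and take $m\ge16$. By Hölder's inequality, $a$ has integral at least $1/8$ over any interval of length $1/4$. Also $K_m\ge|z-z'|-2/m$. For each $z$, one of the intervals $[0,1/4]$ and $[3/4,1]$ is at distance at least $1/4$ from $z$, and $K_m(z,\cdot)\ge1/8$ on it. Hence $B_m\ge\frac1{64}\int a$, and so
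$$B_m\ge M-\frac2m\left(\int a\right)^2\ge M-\frac{8192\,B_m^2}{m}.$$
Whether or not $B_m<M$, this gives $GB_m\ge M-8192M^2/m$.

Substitute this into (10). Let $\Gamma\to\infty$ and then $m\to\infty$. The lower limit of $\Gamma^{1/4}d(f)$ is at least $\sqrt{8M/3}=3\kappa/2$. This proves (6) and Theorem 2. $\square$

### A.4 Proof of Proposition 1

(a) Fix two doses. Transform $r$ so that $P_{z_C}$ is uniform, and let $g$ be the density of $P_{z_T}$. The mean $x$ of $g$ is the conditional probability that $Y>0$. We have
$$\int_0^x(x-r)g=\int_x^1(r-x)g .$$
Since $\sup g\le\Gamma\inf g$, this gives $x^2\le\Gamma(1-x)^2$. So $x\le s/(1+s)$, and equivalently $A(P,Q)\le t$ for any $\Gamma$-close laws. Now average over $\pi$. For a separated design, (5) with $E=[c,1]$ gives equality.

(b) Take $f$ proportional to $s$ on the $m$ diagonal cells and to $1$ elsewhere. Paired doses lie in different intervals, so $Y<0$ requires at least one subject outside the diagonal cells. Hence $P(Y<0)\le2(m-1)/(s+m-1)\le2m/s$.

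(c) Write $V=V(\pi)$. It suffices to show that $Vt\le\sup_f\tau\le Vt+2t^2$. The lower bound is (5) with a set $E$ that attains $V$.

For the upper bound, write the difference between the laws of $z_T$ and $z_C$ as $V(\nu_+-\nu_-)$, where $\nu_\pm$ are probability measures. Let $Q_\pm=\int P_z\,\nu_\pm(dz)$. By bilinearity,
$$\tau=V\,A(Q_-,Q_+)+E_\pi A(P_{z_C}-Q_-,\,P_{z_T}-Q_-).$$
The first term is at most $Vt$ by (a).

Two $\Gamma$-close laws give any event odds that differ by a factor of at most $\Gamma$. Their total variation distance is therefore at most $t$. For atomless signed measures $\eta,\eta'$ of mass zero, $A(\eta,\eta')=2\int\eta([0,r])\,\eta'(dr)$. In the second term, the integrand has oscillation at most $t$, and the positive part of $\eta'$ has mass at most $t$. So the second term is at most $2t^2$. $\square$

### A.5 Proof of Theorem 3

Write $W=P(Y_1+Y_2<0)$.

*Unstrengthened design, lower bound.* Take uniform margins and $m=5$. Requiring both differences to be negative gives $W\ge d(f)^2$. By (8), either $d(f)$ exceeds an absolute constant, in which case we are done, or every $p_{ii}\ge1/10$.

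In the second case, put $n=\sqrt{N_1N_5}$. Lemma 3, applied to cells $(1,1)$ and $(5,5)$, gives $d(f)\ge1/(1500n)$. Hence $W\ge(1500n)^{-2}$.

Next suppose that the first pair has one subject in cell $(3,3)$ and the other in cell $(1,5)$. Then $Y_1<0$, and the two outcome ranks enclose $I_4$. With probability $1/25$, both outcome ranks of the second pair lie in $I_4$. In that event $|Y_2|<|Y_1|$, whatever the outcome scale. The same argument applies to cell $(5,1)$ and the interval $I_2$. By (7),
$$W\ge\frac2{25}\,p_{33}(p_{15}+p_{51})\ge\frac{2n}{125\,s}.$$
Multiply the square of this bound by the bound $W\ge(1500n)^{-2}$. The factor $n$ cancels, and $W^3$ is at least an absolute constant times $1/\Gamma$.

*Unstrengthened design, upper bound.* Put $\delta=s^{-1/3}$. Take a density proportional to $1$ on $\{|z-r|\le\delta\}$ and to $1/s$ elsewhere, and set $\epsilon=r$. This density satisfies (2), and making its first margin uniform does not change $Y$.

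The normalizing constant is at least $\delta$. So the mass outside the band is at most $1/(s\delta)=\delta^2$, and the marginal density of $z$ is at most $3$. If all four subjects lie in the band, then $Y_1+Y_2<0$ forces both dose gaps to be below $4\delta$. Therefore
$$W\le4\delta^2+(24\delta)^2=580\,\Gamma^{-1/3}.$$

*Separated designs.* Condition on the doses and on the unordered outcomes in each pair. By (2), the difference with the larger absolute value is negative with probability at least $1/(1+\Gamma)$. This gives the lower bound.

For the upper bound, use the two-block population with $E=[c,1]$ and $\epsilon=\mathbf 1(r>1/2)+r/10$. Each subject falls in its less likely half with probability $1/(1+s)$. The event $Y_1+Y_2<0$ requires this of at least two of the four subjects. Hence $W\le6/(1+s)^2\le6/\Gamma$. $\square$

### A.6 Proof of Theorem 4

Let $Q_0$ and $Q_1$ be the laws of $e$ and $e+\beta-\beta_0$. Given $z$, the adjusted outcome has law $\{1-p(z)\}Q_0+p(z)Q_1$. Bilinearity and antisymmetry of $A$ give (4), with $A_*=A(Q_0,Q_1)>0$.

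(a) Proposition 1(a) gives $\widetilde t_1=\tau_1$. By Theorem 1, the largest null value of $\tau$ under $\pi_0$ lies between $t/2$ and $(s-1)/(s+3)=t/(2-t)$. Hence
$$\frac{2\tau_0}{1+\tau_0}\le\widetilde t_0\le2\tau_0 .$$
Since $\tau_1/\tau_0=\iota_1/\iota_0$, the claim follows.

(b) By (a), it suffices to show that $\iota_1/\iota_0\le2/\{\rho(2-\rho)\}$. Up to a constant and a null set, a nondecreasing $p$ is a nonnegative mixture of steps $\mathbf 1(z>y)$. Both compliance rates are linear in $p$, so we need only check a single step. For that step,
$$\iota_0=2y(1-y),\qquad\iota_1\le\min\{1,\;2y/\rho,\;2(1-y)/\rho\}.$$
The ratio of these expressions is largest at $y=\rho/2$ and $y=1-\rho/2$, where it equals $2/\{\rho(2-\rho)\}$.

Equality holds for the step at $\rho/2$ and the design that pairs $[0,\rho/2]$ with $[1-\rho/2,1]$. The lower bound in (a) then gives the last assertion. $\square$
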